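\documentclass[10pt,twocolumn]{article}
\usepackage[margin=1.9cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{A Short Proof of the Interlacing Condition for Optimal\\ Pulse Inputs to the Bergman Minimal Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Townsend and Seron's characterisation of the rectangular insulin bolus that minimises peak glucose in the Bergman minimal model, for a prescribed glucose minimum and a decaying disturbance. As they do, we assume that for some positive duration the best pulse has its glucose minima between two global maxima. Then, for pulses delivered after the initial time and unless two pulses tie for the lowest peak, a pulse is globally optimal if and only if two maxima and two minima of its response alternate. The original statement omits these two provisos, and we show that it is false without either.
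\end{abstract}

\section{Introduction}

In type one diabetes, an insulin bolus must limit the rise in glucose after a meal without causing hypoglycaemia. The two aims compete, and it is useful to be able to tell from a predicted glucose curve whether a bolus can be improved.

A standard setting for this question is the \emph{Bergman minimal model} \cite{berg,kand}:
\begin{equation}\label{eq:model}
\begin{aligned}
\dot z&=-dz+dku, & \dot y&=-cy+cz,\\
\dot x&=-ax+aby, & \dot g&=-hg+w,
\end{aligned}
\end{equation}
where $h=x+G$ and $a,b,c,d,k,G$ are positive constants. Here:
\begin{itemize}
\item $u$ is the rate of insulin delivery;
\item $z$ and $y$ are subcutaneous and plasma insulin, and $x$ is the effect of insulin;
\item $g$ is plasma glucose and $w$ is the glucose supplied by meals and by the body.
\end{itemize}
The problem is to minimise $\max g$ over rectangular pulses $u$, subject to $\min g=\lambda$.

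Limits of this kind were studied for linear positive systems in \cite{good}. Townsend, Seron and Goodwin \cite{tsg} treated \eqref{eq:model} for pulses of fixed duration. Townsend and Seron then let the duration vary. Their main result \cite[Theorem 18]{ts} identifies the best pulse by the interlacing of two maxima and two minima of $g$. Its proof uses the fixed-duration theory, comparison lemmas for two classes of optimal inputs, a separate analysis of tangencies and a limit of successively refined durations. A similar limiting argument is applied to the Magdelaine model in \cite{tsm}. We know of no other proof.

We replace these steps by two lemmas. Lemma~\ref{lem:sign} traces signs back from responses to inputs, covering crossings and tangencies together. It gives sufficiency. Lemma~\ref{lem:slide} slides a slightly longer or shorter pulse across a given one and applies the intermediate value theorem. It gives necessity. No result of \cite{tsg,ts} is assumed.

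The outcome is Theorem~\ref{thm:main}. It drops one hypothesis of \cite[Theorem 18]{ts}, namely that $g$ somewhere exceeds $g(0)$. It also makes two corrections: the bolus must be delivered after time $0$, and an interlaced response, although it has the lowest peak, may share that peak with another. Section~\ref{sec:ex} shows that both corrections are forced.

Several ideas are borrowed. Following sign changes through \eqref{eq:model}, relating them to nested pulses and deducing sufficiency from them are ideas of \cite{ts}. That first order lags cannot create sign changes is the classical variation diminishing property \cite{karlin,gs}. Proving alternation by a perturbation with prescribed zeros is the usual method of Chebyshev approximation; see \cite{rice} for nonlinear families and \cite{tsg} for perturbations of the delivery time. What we add is the form of Lemma~\ref{lem:sign}, the sliding construction and the counterexamples.

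\subsection*{Notation:}
An input $u$ has height $\hat u$, delivery time $t'$, duration $\tau$ and interval $A=[t',t'+\tau]$. For a second input $v$ these are $\hat v$, $s'$, $\sigma$ and $B$. The response to $u$ is $g(u)$, its value at time $t$ is $g(u,t)$, and $\gamma(u):=\sup_{t\ge0}g(u,t)$. We write $z(u),y(u),x(u),h(u)$ in the same way. Two inputs \emph{agree before} $t$ if they are equal on $[0,t)$, in which case their responses are equal on $[0,t]$. Otherwise they \emph{differ before} $t$.

\section{Assumptions and Preliminaries}\label{sec:prelim}

As in \cite{ts}, the disturbance $w$ is bounded, $w\ge E>0$ and $w(t)\to E$ as $t\to\infty$. The initial state is $z(0)=y(0)=ku(0)$, $x(0)=bku(0)$, with $g(0)>0$ fixed. The basal rate $\bar u>0$ satisfies $bk\bar u+G=E/g(0)$. An \emph{input} is a pulse
\begin{equation}\label{eq:u}
u=\bar u+\hat u\chi_A,\qquad \hat u>0,\quad t'>0,\quad \tau\ge0.
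\end{equation}
Since $t'>0$, all inputs share one initial state.

For $\tau=0$ we read $\chi_A$ as a Dirac impulse at $t'$ and take $z$ right-continuous. In pointwise comparisons of inputs, an impulse exceeds every finite value, and simultaneous impulses are ordered by their masses. The proofs also apply if impulses are excluded.

\begin{defn}[Proper Input]
Fix $0<\lambda\le g(0)$. An input $u$ is \emph{proper} if $g(u)$ has least value $\lambda$. A \emph{minimum} of its response is a time at which $g(u)=\lambda$, and a \emph{maximum} is a time at which $g(u)=\gamma(u)$. Both are called \emph{extrema}.
\end{defn}

\begin{defn}[Optimality]\label{def:opt}
A proper input $u$ is \emph{$\gamma$--optimal} if it minimises $\gamma$ among proper inputs of its duration and every minimum of $g(u)$ lies between two maxima. It is \emph{globally optimal} if $\gamma(u)<\gamma(v)$ for every proper $v\ne u$. There is a \emph{tie} if two distinct proper inputs minimise $\gamma$ among all proper inputs.
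\end{defn}

\begin{defn}[Interlaced Response]
The response to a proper input is \emph{interlaced} at $t_1<t_2<t_3<t_4$ if these times are alternately maxima and minima, starting with either.
\end{defn}

If $\lambda=g(0)$, then time $0$ is a minimum that no maximum precedes, so no input is $\gamma$--optimal. As the theorem assumes that such an input exists, we lose nothing by taking $\lambda<g(0)$ from now on.

For two inputs $u$ and $v$ put
\begin{gather*}
f_0=u-v,\quad f_1=z(u)-z(v),\quad f_2=y(u)-y(v),\\
f_3=x(u)-x(v),\quad f_4=g(v)-g(u).
\end{gather*}
Note the reversed order in $f_4$. Subtracting two copies of \eqref{eq:model} gives, for $j=1,\dots,4$,
\begin{equation}\label{eq:chain}
\dot f_j=-\alpha_jf_j+\beta_jf_{j-1},\qquad f_j(0)=0,
\end{equation}
where $(\alpha_j,\beta_j)$ is in turn $(d,dk)$, $(c,c)$, $(a,ab)$ and $(h(v),g(u))$. These coefficients are positive and continuous. With $\mu_j(t):=\exp\int_0^t\alpha_j$ we obtain
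\begin{equation}\label{eq:int}
(\mu_jf_j)(t)-(\mu_jf_j)(s)=\int_{(s,t]}\mu_j\beta_jf_{j-1}.
\end{equation}

The following routine facts are essentially in \cite{tsg}.

\begin{lem}\label{lem:basic}
Let $u$ and $v$ be inputs.
\begin{enumerate}
\item $g(u)\ge g(0)$ on $[0,t']$, and $g(u,t)\to g(0)$ as $t\to\infty$. Hence $\gamma(u)$ is attained, and every minimum is later than $t'$.
\item If $u\ge v$ then $g(u)\le g(v)$. The inequality is strict at $t$ if $u$ and $v$ differ before $t$.
\item $\sup|g(u)-g(v)|\le bdk\,G^{-1}\gamma(u)\int|u-v|$.
\item If $g(v)\ge\lambda$, then $v$ is proper or can be made proper by increasing $\hat v$.
\end{enumerate}
\end{lem}

\begin{proof}
1) We have $h\ge E/g(0)$, with equality on $[0,t']$ and in the limit. So $\psi=g-g(0)$ solves $\dot\psi=-h\psi+(w-hg(0))$, with a forcing term that is non-negative on $[0,t']$ and tends to $0$.

2) By \eqref{eq:int}, each $f_j\ge0$. If the inputs differ before $t$, then $f_0$ has positive mass on $[0,s]$ for some $s<t$, and $f_1,\dots,f_4$ are positive after $s$.

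3) By \eqref{eq:chain}, $|f_1|\le dk\int|f_0|$ and, for $j\ge2$, $|f_j|\le\sup(\beta_j/\alpha_j)\sup|f_{j-1}|$.

4) As $\hat v\to\infty$, $h(v)\to\infty$ uniformly on $[s'+1,s'+2]$, so $g(v,s'+2)\to0$. By Part 3, $\inf g(v)$ is continuous in $\hat v$, so it takes the value $\lambda$. This infimum is attained because $g(v,t)\to g(0)>\lambda$.
\end{proof}

\section{Optimal Duration}

Both directions of the theorem use the following lemma. Its hypotheses are weak inequalities, and each stage of \eqref{eq:chain} makes one more of them strict.

\begin{lem}\label{lem:sign}
Let $n\le3$ and $t_1<\dots<t_n$. Suppose $u$ and $v$ differ before $t_1$ and
\[
(-1)^{i-1}\bigl(g(v,t_i)-g(u,t_i)\bigr)\ge0\quad\text{for each }i.
\]
Then there are $s_1<\dots<s_n\le t_n$ such that $(-1)^{i-1}(u-v)>0$ at $s_i$ for each $i$.
\end{lem}

\begin{proof}
Say that $f_j$ \emph{alternates} at $0<r_1<\dots<r_n$ if $(-1)^{i-1}f_j(r_i)\ge0$ for each $i$. In that case \eqref{eq:int} gives, with $r_0:=0$,
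\begin{multline*}
(-1)^{i-1}\int_{(r_{i-1},r_i]}\mu_j\beta_jf_{j-1}\\
=|\mu_jf_j|(r_{i-1})+|\mu_jf_j|(r_i).
\end{multline*}
So $f_{j-1}$ alternates at points taken one from each interval $(r_{i-1},r_i]$. Its $i$th inequality can be taken strict if $f_j$ is non-zero at $r_{i-1}$ or at $r_i$.

By hypothesis $f_4$ alternates at the $t_i$. The continuous function $f_3$ is not identically zero on $(0,t_1)$, or else \eqref{eq:chain} would make $f_2$, $f_1$ and $f_0$ vanish there. Its weighted integral over this interval is non-negative, so it is positive somewhere in it. Thus $f_3$ alternates with the first inequality strict. Then $f_2$ alternates with the first two strict, and $f_1$, hence also $f_0$, with all of them strict.
\end{proof}

\begin{cor}[Nesting]\label{cor:nest}
Let $t_1<t_2<t_3$ and let $u$ and $v$ differ before $t_1$. Suppose $g(u)\le g(v)$ at $t_1$ and $t_3$, and $g(u)\ge g(v)$ at $t_2$. Then $B$ lies in the interior of $A$ and ends before $t_3$. In particular $\tau>\sigma$.
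\end{cor}

\begin{proof}
Take $s_1<s_2<s_3\le t_3$ from Lemma~\ref{lem:sign}. As $u>v$ at $s_1$ and $s_3$, we have $[s_1,s_3]\subseteq A$, and $u$ is constant there. The pulse $v$ is above this constant at $s_2$ and below it at $s_1$ and $s_3$. Hence $B\subset(s_1,s_3)$.
\end{proof}

\subsection{Interlaced Responses}

\begin{prop}\label{prop:suff}
Let $u$ be proper, with $g(u)$ interlaced at $t_1<\dots<t_4$. Then $\gamma(u)\le\gamma(v)$ for every proper $v$. If also $t'<t_1$ and $t'+\tau<t_3$, then $u$ is globally optimal.
\end{prop}

\begin{proof}
Let $v$ be proper with $\gamma(v)\le\gamma(u)$. Then $g(v)\le g(u)$ at the maxima of $g(u)$, and $g(v)\ge g(u)$ at its minima. If $u$ and $v$ differed before $t_1$, Corollary~\ref{cor:nest}, applied to $(t_1,t_2,t_3)$ and to $(t_2,t_3,t_4)$, would place each of $A$ and $B$ in the interior of the other. So they agree before $t_1$.

If $t_1\le t'$, then $t_1$ is a maximum by Lemma~\ref{lem:basic}(1), and $\gamma(v)\ge g(v,t_1)=\gamma(u)$.

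If $t_1>t'$, the inputs have the same delivery time and height, so $u\ge v$ or $v\ge u$. They must agree before $t_3$, since otherwise Lemma~\ref{lem:basic}(2) would give $g(v)-g(u)$ the same strict sign at $t_3$ and $t_4$. One of $t_1,t_2$ is a maximum, so again $\gamma(v)\ge\gamma(u)$. If moreover $t'+\tau<t_3$, agreement before $t_3$ means that $v=u$.
\end{proof}

\subsection{Longer and Shorter Inputs}

A suitably placed longer pulse raises $g$ on a prescribed interval and lowers it elsewhere, in the weak sense. A shorter pulse does the reverse.

\begin{lem}[Sliding]\label{lem:slide}
Let $u$ have duration $\tau>0$ and let $t'<p<q$. For all small $\varepsilon\ne0$ there is an input $v_\varepsilon$ of duration $\tau+\varepsilon$ such that
\[
\varepsilon\bigl(g(v_\varepsilon)-g(u)\bigr)\
\begin{cases}\ge0&\text{on }[p,q],\\ \le0&\text{elsewhere,}\end{cases}
\]
and $g(v_\varepsilon)\to g(u)$ uniformly as $\varepsilon\to0$.
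\end{lem}

\begin{proof}
For $\theta\in[0,1]$ let $v$ be the pulse on
\[
B=[\,t'-\theta\varepsilon,\ t'+\tau+(1-\theta)\varepsilon\,]
\]
whose height makes $g(v,q)=g(u,q)$. For $B$ near $A$ this height exists, is unique and is continuous in the endpoints of $B$. Indeed, by Lemma~\ref{lem:basic}(2) heights just above and below a solution give opposite strict inequalities at $q$, and by Lemma~\ref{lem:basic}(3) these survive a small change of endpoints. In particular $g(v)\to g(u)$ as $\varepsilon\to0$, uniformly in $t$ and $\theta$.

Let $\ell$ be the longer and $m$ the shorter of $u$ and $v$, and put $f=g(\ell)-g(m)$, so that $f(q)=0$. We seek $\theta$ for which $f\ge0$ on $[p,q]$ and $f\le0$ elsewhere.

The intervals are nested, so the set where $m>\ell$ is either empty or the whole shorter interval. At $\theta=0$ the pulses start together, so $\ell>m$ is never followed by $m>\ell$. Lemma~\ref{lem:sign}, applied at the two times $t<q$, therefore rules out $f(t)<0$. Thus $f\ge0$ on $[0,q]$. At $\theta=1$ the pulses end together, so $m>\ell$ is never followed by $\ell>m$, and in the same way $f\le0$ on $[0,q]$. By the intermediate value theorem some $\theta$ gives
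\[
f(p)=f(q)=0.
\]
Let $v_\varepsilon$ be the corresponding pulse.

If $\ell$ and $m$ agree before $p$, they have the same delivery time and height. Then $\ell\ge m$, so $f\le0$ everywhere. Also $\theta=0$, so $f\ge0$ on $[0,q]$, as required.

Suppose instead that they differ before $p$, and that $f$ has the wrong strict sign at some $t$. Arrange $p,q,t$ as $t_1<t_2<t_3$. Wherever $t$ lies, we have $f(t_1)\ge0$, $f(t_2)\le0$ and $f(t_3)\ge0$. The inputs differ before $t_1$, because $t_1=p$ or $f(t_1)\ne0$. By Corollary~\ref{cor:nest}, $m$ is longer than $\ell$, a contradiction.
\end{proof}

\subsection{Amalgamation}

\begin{thm}\label{thm:main}
In the setting of Section~\ref{sec:prelim}, suppose some input of positive duration is $\gamma$--optimal. Let $u$ be proper.
\begin{enumerate}
\item If $u$ is globally optimal, then $g(u)$ is interlaced.
\item If $g(u)$ is interlaced at $t_1<\dots<t_4$, then $u$ minimises $\gamma$ among proper inputs. It is the only minimiser if $t'<t_1$ and $t'+\tau<t_3$.
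\end{enumerate}
In particular, unless there is a tie, $u$ is globally optimal if and only if $g(u)$ is interlaced.
\end{thm}

\begin{proof}
Part 2 is Proposition~\ref{prop:suff}. For Part 1, let $u$ be globally optimal and let $v$ be $\gamma$--optimal with duration $\sigma>0$. If $u\ne v$, then $g(u)<g(v)$ at two maxima of $g(v)$ and $g(u)\ge g(v)$ at a minimum between them, so $\tau>\sigma$ by Corollary~\ref{cor:nest}. In either case $\tau>0$.

Suppose $g(u)$ is not interlaced. Its maxima and its minima form two disjoint, non-empty closed sets. Let $P$ be the one that contains the earliest extremum and $Q$ the other. No point of $P$ lies between two points of $Q$, as that would give interlacing. Since $0\notin Q$ and $g(u,t)\to g(0)$, the set $Q$ is compact. Its first point is no earlier than the first minimum, and so is later than $t'$. We may therefore choose $t'<p<q$ with
\[
Q\subset(p,q),\qquad P\cap[p,q]=\emptyset.
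\]
On $[p,q]$, $g(u)$ is bounded away from its value on $P$. Outside $(p,q)$ it is bounded away from its value on $Q$, because that value is not the limit $g(0)$.

Apply Lemma~\ref{lem:slide}, with $\varepsilon>0$ if $P$ is the set of maxima and $\varepsilon<0$ otherwise. In each of the two regions the response can then move only towards the level from which it is bounded away. Hence, for small $\varepsilon$,
\[
\lambda\le g(v_\varepsilon)\le\gamma(u)\quad\text{on }[0,\infty).
\]
By Lemma~\ref{lem:basic}(2) and (4), raising the height of $v_\varepsilon$ if necessary gives a proper input whose peak is at most $\gamma(u)$. Its duration is $\tau+\varepsilon\ne\tau$, which contradicts the global optimality of $u$.
\end{proof}

\begin{rem}
The equivalence is stated in \cite[Theorem 18]{ts} with no exception for ties. The sufficiency argument there rules out only $\gamma(v)<\gamma(u)$, which is the first assertion of Part 2. Nothing more can be true: when there is a tie no input is globally optimal, so any interlaced response contradicts the unqualified statement.
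\end{rem}

\section{Examples}\label{sec:ex}

This section is not used in the proof. It shows that the provisos in Theorem~\ref{thm:main} cannot be removed.

Let $\phi$ be smooth and equal to $g(0)$ outside $[2,3]$, with least value $\lambda$ and greatest value $\Gamma>g(0)$. For a pulse $u$ with $t'\le1$, set
\[
w:=\dot\phi+h(u)\phi,
\]
so that $g(u)=\phi$. Outside $[2,3]$ we have $w=h(u)g(0)\ge E$, and $w\to E$. On $[2,3]$ we have $w\ge\lambda h(u)-\max|\dot\phi|$, which exceeds $E$ for large $\hat u$. For such $\hat u$ the disturbance is admissible and $u$ is proper. In each example below $u$ minimises $\gamma$ and is $\gamma$--optimal. Every proper response therefore exceeds $g(0)$ somewhere, and both hypotheses of \cite[Theorem 18]{ts} hold.

\subsection*{A Tie:}
Take $A=[1,4]$ and let $\phi$ have exactly five extrema, which alternate and start with a maximum. By Proposition~\ref{prop:suff}, $u$ minimises $\gamma$. Delay the end of the pulse slightly. The response is unchanged on $[0,4]$ and, by Lemma~\ref{lem:basic}(3), stays in $(\lambda,\Gamma)$ afterwards. The new input is proper and has the same peak. So $g(u)$ is interlaced, yet $u$ is not globally optimal.

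\subsection*{Non-Strict Optimality:}
Replacing $<$ by $\le$ in Definition~\ref{def:opt} does not restore the unqualified equivalence. Take $A=[1,4]$ and let $\phi$ have exactly three extrema: a maximum, a minimum and a maximum. If a proper $v$ had $\gamma(v)<\Gamma$, Corollary~\ref{cor:nest} with $u$ and $v$ exchanged would make $A$ end before time $3$. So $u$ minimises $\gamma$, yet $g(u)$ is not interlaced.

\subsection*{Delivery at Time Zero:}
Suppose pulses with $t'=0<\tau$ are admitted. The initial conditions make such a pulse act on $z,y,x$ as though its interval were $(-\infty,\tau]$. With this reading, and with $r_0=-\infty$ for $j\le3$, the proofs of Lemma~\ref{lem:sign}, Corollary~\ref{cor:nest} and Proposition~\ref{prop:suff} are unchanged. Theorem~\ref{thm:main} thus remains true in the larger class for every $u$ with $t'>0$.

Part 1 can fail when $u$ itself has $t'=0$. Take $A=[0,1]$ and $\phi$ as in the previous example. A proper $v\ne u$ with $\gamma(v)\le\Gamma$ would differ from $u$ before time $2$. By Corollary~\ref{cor:nest} it would start strictly earlier than $u$, which is impossible. So $u$ is globally optimal, yet $g(u)$ is not interlaced.

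\section{Conclusions and Further Work}

Given a $\gamma$--optimal input of positive duration, and apart from ties and delivery at time $0$, the interlacing characterisation of \cite{ts} follows from one sign lemma and the intermediate value theorem. The theorem does not assert that a globally optimal input exists, and the first example shows that there may be none. It would be useful to find conditions on $w$ alone that ensure existence. It would also be of interest to know whether Lemma~\ref{lem:sign} has an analogue for the Hovorka model, for which \cite{ts} gives numerical evidence of interlacing.

\end{document}
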